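\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Phase retrieval by projections for every inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Whether a family of lines allows phase retrieval does not depend on the inner product. For subspaces of higher dimension it does. Can a small family of subspaces allow phase retrieval for all inner products at once? Can it be chosen at random? We answer these questions for $r$-dimensional subspaces of $\RR^M$ with $2\le r\le M-2$. We construct such families with fewer than $13M/5$ members, and with only $2M-1$ members when $r=M/2$. In contrast, almost every family of at most $r(M-r)/4$ subspaces fails for some inner product, and this bound on random subspaces is sharp up to a logarithmic factor. Generic subspaces succeed exactly when there are at least $(M^2+5M-8)/2$ of them.
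\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval one measures magnitudes and tries to recover a signal up to a global phase. In some applications, such as the imaging of twinned crystals, each magnitude is the norm of a component of dimension greater than one. Accordingly, subspaces $\{W_n\}_{n=1}^N$ of $\RR^M$ with orthogonal projections $P_n$ are said to {\it allow phase retrieval} if the numbers $\norm{P_nx}$ determine every $x\in\RR^M$ up to sign.

For lines, $2M-1$ measurements are necessary and generically sufficient \cite{BCE}. Cahill, Casazza, Peterson and Woodland \cite{CCPW} constructed $2M-1$ subspaces of arbitrary dimensions which allow phase retrieval, and proved that the property survives small perturbations. Their examples are highly structured, and they asked whether random subspaces would do as well. Edidin \cite{E} showed that $2M-1$ generic subspaces suffice. Special families can be smaller \cite{X}, but $2M-O(\log M)$ subspaces are always needed \cite{WX}. So for a fixed inner product, structure saves very little.

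One difference between lines and subspaces is not visible in these counts. For lines, phase retrieval is equivalent to the complement property, which involves only linear dependence. The characterization for subspaces in \cite[Theorem 3.5]{CCPW} involves their {\it orthonormal} bases, and hence the inner product. Changing the inner product amounts to applying an invertible operator to the subspaces. Problem 4.9 of \cite{BCCJW} asks, in part, whether phase retrieval by subspaces is preserved by such operators, and in general it is not; see \cite[Section 3]{Hyp}.

We ask instead how large a family must be in order not to need a particular inner product. Call $\{W_n\}_{n=1}^N$ {\it universal} if it allows phase retrieval for every inner product on $\RR^M$. Equivalently, $\{TW_n\}_{n=1}^N$ allows phase retrieval for every invertible $T$. Such a family can be fixed first and used with whichever inner product is specified later. We know of no earlier bounds on the size of universal families in the range of dimensions considered here.

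Throughout, $2\le r\le M-2$, $s=M-r$ and $k=\min(r,s)$. We write $\Gr(r,M)$ for the manifold of $r$-dimensional subspaces of $\RR^M$, which has dimension $rs$. The words {\it random} and {\it almost every} refer to its rotation invariant probability measure. For families of $N$ subspaces of dimension $r$ we prove the following.
\begin{enumerate}[(a)]
\item There is an explicit universal family with $N=2M-1+\min(M-2k,\,3k-2)$.
\item If $N\le rs/4$, almost every family fails to be universal.
\item If $N\ge Crs\log k$, where $C$ is an absolute constant, a random family is universal with probability at least $1-e^{-N/C}$.
\item Almost every family is universal if and only if $N\ge (M^2+5M-8)/2$.
\end{enumerate}
For example, when $r=M/2$ there is a universal family with $2M-1$ members, while more than $M^2/16$ random subspaces are needed to have any chance of success. In this problem structure cannot be dispensed with.

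Section \ref{sec:con} contains the construction. In Section \ref{sec:low} we prove (b) and deduce that universality is not an open condition. Sections \ref{sec:gen} and \ref{sec:ran} contain the proofs of (d) and (c), and Section \ref{sec:open} describes the gaps which remain.

\section{Constructing universal families of subspaces}\label{sec:con}

We identify an inner product with a positive definite matrix $G$, so that $\inner{x}{y}_G=x^TGy$. Let $P_W$ be the $G$-orthogonal projection onto $W$. If the columns of $Z$ form a basis of $W$, and $\xi=Gx$, $\eta=Gy$, then
\begin{equation}\label{f}
\inner{P_Wx}{y}_G=f(G,\xi,\eta;W):=\xi^TZ(Z^TGZ)^{-1}Z^T\eta .
\end{equation}
We will use Edidin's criterion \cite[Theorem 1.1]{E}, which follows from the identity $\norm{P_W(x+y)}_G^2-\norm{P_W(x-y)}_G^2=4\inner{P_Wx}{y}_G$.

\begin{lemma}\label{crit}
The subspaces $\{W_n\}_{n=1}^N$ fail phase retrieval for $G$ if and only if there are nonzero $x,y$ with $\inner{P_{W_n}x}{y}_G=0$ for all $n$.
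\end{lemma}

Our subspaces will all differ from one fixed subspace in a single direction. Write $\RR^M=\RR^r\oplus\RR^s$ and $W_0=\RR^r\oplus 0$. Put $a(t)=(1,t,\dots,t^{r-1})^T$ and $b(t)=(1,t,\dots,t^{s-1})^T$. For $t,\gamma\in\RR$ define the $r$-dimensional subspace
\[
W(t,\gamma)=\{(w,\lambda b(t)):\ w\in\RR^r,\ \lambda\in\RR,\ a(t)^Tw=\gamma\lambda\}.
\]
As in \cite{BH}, the measurements will be treated as samples of polynomials. The next lemma shows that the inner product enters only through three auxiliary polynomials.

\begin{lemma}\label{poly}
For each $G$ there are real polynomials $q_1,q_2,\kappa$ of degrees at most $2r-2$, $2s-2$, $M-2$, with $q_1,q_2>0$ on $\RR$, and an injective linear map $x\mapsto(x_1,x_2)$ from $\RR^M$ to pairs of polynomials of degrees at most $r-1$ and $s-1$, such that
\[
\inner{P_{W(t,\gamma)}x}{y}_G-\inner{P_{W_0}x}{y}_G
=\frac{q_1x_2y_2-q_2x_1y_1+(\gamma-\kappa)(x_1y_2+x_2y_1)}{q_1q_2+(\gamma-\kappa)^2}.
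\]
Here all polynomials are evaluated at $t$.
\end{lemma}

\begin{proof}
Let $\hat a(t)\in W_0$ satisfy $\inner{(w,0)}{\hat a(t)}_G=a(t)^Tw$ for all $w$. There is a matrix $R$ such that the $G$-orthogonal complement of $W_0$ is $\{(Rb,b):b\in\RR^s\}$. Put $\hat b(t)=(Rb(t),b(t))$ and
\[
q_1=\norm{\hat a}_G^2,\quad q_2=\norm{\hat b}_G^2,\quad \kappa=a^TRb,\quad
x_1=\inner{x}{\hat a}_G,\quad x_2=\inner{x}{\hat b}_G .
\]
The vectors $\hat a(t),\hat b(t)$, $t\in\RR$, span $\RR^M$, which gives injectivity.

A vector $(w,0)+\lambda\hat b$ lies in $W(t,\gamma)$ exactly when $a^Tw=(\gamma-\kappa)\lambda$. Hence $W(t,\gamma)$ is the hyperplane of $W_0\oplus\RR\hat b$ with normal $q_2\hat a-(\gamma-\kappa)\hat b$. The left side of the identity therefore equals
\[
\frac{x_2y_2}{q_2}-\frac{(q_2x_1-(\gamma-\kappa)x_2)(q_2y_1-(\gamma-\kappa)y_2)}{q_2\,(q_1q_2+(\gamma-\kappa)^2)},
\]
which simplifies to the right side.
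\end{proof}

\begin{theorem}\label{construct}
Let $\gamma(t)=t^{M+k-2}$. The family
\[
W_0,\qquad W(t,\gamma(t))\ \ (t=1,\dots,n_1),\qquad W(t,\gamma(t)+1)\ \ (t=1,\dots,n_2)
\]
is universal in each of the following cases:
\begin{enumerate}[(i)]
\item $n_1=2(M-k)-1$ and $n_2=M-1$;
\item $n_1=2M+k-3$ and $n_2=2k-1$.
\end{enumerate}
Thus there is a universal family of
\[
2M-1+\min(M-2k,\ 3k-2)<13M/5
\]
subspaces of dimension $r$.
\end{theorem}

\begin{proof}
Suppose the family fails for $G$, and take $x,y\ne0$ as in Lemma \ref{crit}. The numerator in Lemma \ref{poly} then vanishes at every pair $(t,\gamma)$ used. Exchanging the subscripts $1$ and $2$ in this equation only changes the sign of $\gamma-\kappa$, which plays no role below. So we may assume $k=r\le s$.

Note that $n_2\le n_1$. At each node $t\le n_2$ two values of $\gamma$ are used, so $x_1y_2+x_2y_1=0$ and $q_1x_2y_2=q_2x_1y_1$ there. Equivalently,
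\[
(\sqrt{q_1}\,x_2+i\sqrt{q_2}\,x_1)(\sqrt{q_1}\,y_2+i\sqrt{q_2}\,y_1)=0 .
\]
Hence for $t=1,\dots,n_2$,
\begin{equation}\label{alt}
x_1(t)=x_2(t)=0\qquad\text{or}\qquad y_1(t)=y_2(t)=0 .
\end{equation}

Case (i): If $x_1\ne0$, then $x_1$ has at most $r-1$ roots. By (\ref{alt}), $y_1$ and $y_2$ have at least $s$ common roots, so $y=0$. Thus $x_1=0$, and likewise $y_1=0$. Now $x_2y_2$ is a nonzero polynomial of degree at most $2s-2$ which vanishes at $2s-1$ nodes, a contradiction.

Case (ii): One alternative in (\ref{alt}), say the first, holds at $r$ nodes. Then $x_1=0$ and $x_2\neq0$, and the polynomial
\[
x_2\cdot\big(q_1y_2+(t^{M+r-2}-\kappa)y_1\big)
\]
vanishes at all $2M+r-3$ nodes. Its degree is at most $(s-1)+(M+2r-3)=2M+r-4$, so its second factor is zero. Both $q_1y_2$ and $\kappa$ have degree less than $M+r-2$. This forces $y_1=0$ and then $y_2=0$, a contradiction.

Finally, $\min(M-2k,3k-2)\le\frac35(M-2k)+\frac25(3k-2)<\frac35M$.
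\end{proof}

In view of the lower bound of \cite{WX}, these families are optimal up to an additive $O(\log M)$ when either $k$ or $M-2k$ is bounded.

\section{Small universal families must be structured}\label{sec:low}

For lines, the function (\ref{f}) is essentially a product of two factors, and this is the source of the complement property. For subspaces a similar factorization appears when $G$ degenerates to rank $r-1$. Let $g$ be an $M\times(r-1)$ matrix and put $\theta=[g,\xi,\eta]$. Since $Z^Tgg^TZ$ is singular, the matrix determinant lemma gives
\begin{equation}\label{factor}
\begin{split}
\xi^TZ\adj(Z^Tgg^TZ)Z^T\eta&=\det\big(Z^T(gg^T+\eta\xi^T)Z\big)\\
&=\det(Z^T[g,\xi])\,\det(Z^T[g,\eta])=:h(\theta,Z).
\end{split}
\end{equation}
We will find a common zero of many such products by topology, and then perturb it to a positive definite $G$.

Let $\ell$ be the {\it cup-length} of $\Gr(r,M)$. This is the largest number of cohomology classes of positive degree, with coefficients in some field, whose product is nonzero. The following bounds are known.

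\begin{lemma}\label{cup}
We have $\ell\ge\lfloor r/2\rfloor\lfloor s/2\rfloor$. Also, if $2^j<M-k+2\le2^{j+1}$, then $\ell\ge M-k+2^j-1\ge\frac32(M-k)$.
\end{lemma}

\begin{proof}
For $r'\le r$ and $s'\le s$, adding a fixed subspace embeds $\Gr(r',r'+s')$ in $\Gr(r,M)$. This embedding respects the Pontryagin and Stiefel--Whitney classes of the tautological bundles. The rational cohomology ring of $\Gr(2a,2a+2b)$ is generated by Pontryagin classes and is isomorphic, with degrees doubled, to that of the Grassmannian of $a$-planes in $\mathbb C^{a+b}$; see \cite[Section 4]{Mat}. In the latter ring $c_1^{ab}\ne0$, which gives the first bound.

For the second, $\Gr(r,M)\cong\Gr(k,M)$ contains $\Gr(2,n)$ with $n=M-k+2$. There $w_1^{2^{j+1}-2}w_2^{n-2^j-1}\ne0$ by \cite{H}.
\end{proof}

The next lemma uses the covering argument of Lusternik and Schnirelmann. See \cite{MK} for other applications of this argument to transversals.

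\begin{lemma}\label{zero}
Let $N\le\ell+M-k$, and let $Z_1,\dots,Z_N$ be $M\times r$ matrices of rank $r$. There is a matrix $\theta$ of rank $r+1$ with $h(\theta,Z_n)=0$ for all $n$.
\end{lemma}

\begin{proof}
Say that $Y\in\Gr(r,M)$ {\it annihilates} $Z_n$ if $\det(Z_n^TB)=0$ for a basis matrix $B$ of $Y$. The subspaces which do not annihilate $Z_n$ are the graphs over the column space of $Z_n$, so they form a contractible open set. If $\ell$ contractible open sets covered $\Gr(r,M)$, every product of $\ell$ classes of positive degree would vanish. Hence some $Y$ annihilates all $Z_n$ with $n\le\ell$.

At most $\max(r,s)$ matrices remain. We claim that some $Y'$ with $\dim(Y\cap Y')\ge r-1$ annihilates them. If $s\ge r$, fix a hyperplane $Y_0$ of $Y$ and look for $Y'=Y_0+\RR\eta$. This imposes at most $s$ linear conditions on $\eta$ in the $(s+1)$-dimensional space $\RR^M/Y_0$. If $r>s$, look for $Y'$ among the hyperplanes of a fixed $(r+1)$-dimensional space containing $Y$. By the Cauchy--Binet formula this imposes at most $r$ linear conditions on the normal vector. In both cases there is a nonzero solution.

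If $Y'=Y$, then $Y$ annihilates every $Z_n$ and we are free to change $Y'$. So we may assume $\dim(Y\cap Y')=r-1$. Let $g$ be a basis of $Y\cap Y'$, and let $\xi$ and $\eta$ complete it to bases of $Y$ and $Y'$.
\end{proof}

\begin{theorem}\label{lower}
Suppose $N\le\ell+M-k$, which holds in particular if $N\le r(M-r)/4$. Then the universal families form a nowhere dense set of measure zero in $\Gr(r,M)^N$.
\end{theorem}

\begin{proof}
By Lemma \ref{cup}, $\ell+M-k\ge\frac14(r-1)(s-1)+\frac12(r+s)>\frac14rs$.

Let $\mathcal X$ be the set of $N$-tuples of $M\times r$ matrices of rank $r$. Let $\mathcal I$ be the set of $(\theta,Z_1,\dots,Z_N)$ such that $\theta$ has rank $r+1$ and $h(\theta,Z_n)=0$ for all $n$. By Lemma \ref{zero}, the projection $\pi:\mathcal I\to\mathcal X$ is onto. Let $\mathcal I^\circ\subseteq\mathcal I$ be the subset where $\nabla_Zh(\theta,Z_n)\ne0$ for all $n$. This is a smooth manifold, since each equation involves a different $Z_n$.

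We claim $\mathcal I^\circ$ is dense in $\mathcal I$. For fixed $\theta$, the columns $c_1,\dots,c_{r+1}\in\RR^r$ of $Z^T\theta$ can be perturbed freely by perturbing $Z$. Suppose $h=0$, say because $c_1,\dots,c_r$ lie in a hyperplane. Perturb $c_1,\dots,c_{r-1}$ to a basis of this hyperplane, and move $c_{r+1}$ off it. Then $h$ is still zero, and its gradient in $c_r$ is nonzero. This proves the claim.

It follows that $\pi(\mathcal I^\circ)$ is a dense semialgebraic subset of $\mathcal X$, so it has full measure. By Sard's theorem, almost every $(Z_n)\in\mathcal X$ is the image of a point $(\theta,(Z_n))$ at which $\pi|_{\mathcal I^\circ}$ is a submersion. At such a point, any first order change of $(h(\theta,Z_n))_{n=1}^N$ caused by moving the $Z_n$ can be cancelled by moving $\theta$. These changes fill $\RR^N$, so $\theta\mapsto(h(\theta,Z_n))_{n=1}^N$ is a submersion there.

By (\ref{factor}) and the implicit function theorem, the equations
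\[
\xi^TZ_n\adj\big(Z_n^T(gg^T+\epsilon I)Z_n\big)Z_n^T\eta=0,\qquad n=1,\dots,N,
\]
have a solution $[g,\xi,\eta]$ of rank $r+1$ for all small $\epsilon>0$. By (\ref{f}) and Lemma \ref{crit}, the column spaces of the $Z_n$ fail phase retrieval for $G=gg^T+\epsilon I$.

Finally, the set of universal families is semialgebraic, and a semialgebraic set of measure zero is nowhere dense.
\end{proof}

Combining Theorems \ref{construct} and \ref{lower}, we see that the perturbation theorem \cite[Theorem 4.3]{CCPW} has no analogue here.

\begin{corollary}\label{notopen}
Suppose $M\ge137$, or $k=2$ and $M\ge9$. Then every universal family of $r$-dimensional subspaces of the least possible size has arbitrarily small perturbations which are not universal.
\end{corollary}

\begin{proof}
It suffices to check that one of the sizes $3M-2k-1$ and $2M+3k-3$ from Theorem \ref{construct} is at most $\ell+M-k$. We use Lemma \ref{cup}. If $k\ge14$, then since $M\ge2k$,
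\[
\ell+M-k\ge\tfrac72(M-k-1)+M-k\ge3M-2k-1.
\]
If $k\le13$ and $M\ge137$, then $\ell+M-k\ge\frac52(M-k)\ge2M+3k-3$. If $k=2$ and $M\ge9$, then $2^j\ge8$, so $\ell+M-2\ge2M+3$.
\end{proof}

\section{Generic subspaces}\label{sec:gen}

We now determine exactly when generic subspaces are universal. Here the dimensions may differ. Sufficiency is a dimension count in the manner of \cite{BCE,E}, and the main point is that the count is sharp.

\begin{theorem}\label{generic}
Let $2\le r_n\le M-2$ for $n=1,\dots,N$. Almost every family in $\mathcal G=\prod_n\Gr(r_n,M)$ is universal if and only if
\[
N\ge\frac{M^2+5M-8}{2}.
\]
\end{theorem}

\begin{proof}
The triples $(G,\xi,\eta)$ form a set of dimension $d=M(M+1)/2+2M$, and the stated bound is $N>d-5$.

Suppose $N>d-5$. If $\xi,\eta$ are nonzero and parallel, then $f=0$ forces $Z^T\xi=0$, and $\eta$ may be replaced by any vector. So the families which are not universal form the projection to $\mathcal G$ of the semialgebraic set
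\[
\{(G,\xi,\eta,(W_n)):\ \xi,\eta\text{ independent},\ f(G,\xi,\eta;W_n)=0\text{ for all }n\}.
\]
The projections of rank $r_n$ span the self-adjoint operators. Hence for a fixed triple each equation defines a proper algebraic subset of $\Gr(r_n,M)$, and the displayed set has dimension at most $d+\dim\mathcal G-N$.

The equation $f=0$ says that the solution $w$ of $Z^TGZw=Z^T\xi$ satisfies $\eta^TZw=0$. This remains true if we add a positive multiple of $\eta\eta^T$ to $G$, and by symmetry the same holds for $\xi\xi^T$. So every nonempty fiber of the projection contains a five-dimensional set
\[
\{(t_1G+t_2\xi\xi^T+t_3\eta\eta^T,\ t_4\xi,\ t_5\eta):\ t_1,\dots,t_5>0\}.
\]
By the fiber dimension theorem for semialgebraic maps \cite{BCR}, the image has dimension at most $d-5+\dim\mathcal G-N<\dim\mathcal G$.

Now suppose $N\le d-5$. We work near the triple $(I,e_1,e_2)$. Let $u\perp v$ be vectors in $V=\{e_1,e_2\}^\perp$. For any $2\le r\le M-2$, we can form an $r$-dimensional subspace $W$ spanned by $e_1+u$, $e_2+v$ and $r-2$ vectors orthogonal to $e_1,e_2,u,v$. Then
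\[
P_We_1=\frac{e_1+u}{1+\norm u^2},\qquad P_We_2=\frac{e_2+v}{1+\norm v^2},\qquad f(I,e_1,e_2;W)=0.
\]
The derivative of $f(\,\cdot\,;W)$ at $(I,e_1,e_2)$ in the direction $(H,\xi',\eta')$ is, up to a positive factor depending only on $u$ and $v$,
\[
L_{u,v}=(1+\norm u^2)\inner{\xi'}{e_2+v}+(1+\norm v^2)\inner{\eta'}{e_1+u}-(e_1+u)^TH(e_2+v).
\]

Suppose $L_{u,v}(H,\xi',\eta')=0$ for all $u\perp v$ in $V$. Replace $(u,v)$ by $(\alpha u,\beta v)$ and compare coefficients, recalling that $\dim V\ge2$. The terms in $\alpha^2$ and $\alpha^2\beta$ give $\xi'\in\RR e_1$. The terms in $\beta^2$ and $\alpha\beta^2$ give $\eta'\in\RR e_2$. The remaining terms give
\[
e_1^THe_2=u^THe_2=e_1^THv=u^THv=0\qquad\text{for all }u\perp v\text{ in }V,
\]
so $H=\operatorname{diag}(h_1,h_2,h_3,\dots,h_3)$. The common kernel of the $L_{u,v}$ thus has dimension $5$, and these functionals span a space of dimension $d-5$.

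Choose $N$ independent functionals $L_{u_n,v_n}$ and corresponding subspaces $W_n$ of dimensions $r_n$. By the implicit function theorem, for every family $\{W_n'\}$ near $\{W_n\}$ the equations $f(G,\xi,\eta;W_n')=0$ have a solution near $(I,e_1,e_2)$. So a nonempty open set of families fails to be universal.
\end{proof}

\section{Random subspaces}\label{sec:ran}

When $k$ is much smaller than $M$, there is a wide gap between Theorems \ref{lower} and \ref{generic}. In this section we show that Theorem \ref{lower} is close to the truth if we ask only for high probability. The difficulty is that $G$ has about $M^2/2$ parameters. We will replace it by a form of rank $O(r)$, and show that the resulting error is smaller than the typical size of $\inner{P_Wx}{y}_G$.

Given $G$, vectors $x,y$ and a subspace $\Pi$ containing them, put
\[
F(W)=\inner{P_Wx}{y}_G,\qquad e(W)=\dist_G(P_Wx,\Pi)\,\dist_G(P_Wy,\Pi).
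\]
The constants in the next lemma do not depend on the condition number of $G$, which is essential.

\begin{lemma}\label{anti}
There are absolute constants $K_0\ge1$ and $p>0$ with the following property. For every $G$ and all nonzero $x,y$, there is a subspace $\Pi\ni x,y$ of dimension at most $4$ such that for every $c\in\RR$, a random $W\in\Gr(r,M)$ satisfies
\[
\PP\big(e(W)<K_0\sqrt r\,|F(W)-c|\big)\ge p .
\]
\end{lemma}

\begin{proof}
Diagonalize $G$, with eigenvalues $\lambda_j$, and apply $G^{1/2}$. We may then use the standard inner product and take $W$ to be the column space of the matrix $B$ with rows $b_j=\sqrt{\lambda_j}\,z_j$, where $z_1,\dots,z_M$ are independent standard Gaussian vectors in $\RR^r$. Put
\[
A=B^TB,\quad \tau=\Tr A^{-1},\quad P=BA^{-1}B^T,\quad Q=I-P,\quad D_j=P_{jj}Q_{jj}.
\]
The subspace $W^\perp$ has a description of the same kind, with $s$ and $1/\lambda_j$ in place of $r$ and $\lambda_j$. We realize it on the same probability space and let $\tau'$ be the corresponding trace. Changing the sign of any $z_j$ preserves the distribution of $B$ and the value of $\tau$, and similarly for $\tau'$.

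Fix a small $\delta>0$. We write $X\lesssim Y$ if $\PP(X>KY)\le C\delta$, where $C$ is absolute and $K$ depends only on $\delta$. Besides Markov's inequality we use two facts.
\begin{enumerate}[(A)]
\item A polynomial $\varphi$ of degree at most two in a standard Gaussian vector satisfies $(\EE\varphi^2)^{1/2}\lesssim|\varphi|$. This is the Carbery--Wright inequality \cite{CW}.
\item Let $X,Y_l\ge0$, and let $w_l\ge0$ be deterministic. If $w_lX\lesssim Y_l$ for all $l$ with the same constants, then $X\sum w_l\lesssim\sum Y_l$. Indeed, by Markov's inequality the indices with $w_lX>KY_l$ carry more than half of the weight $\sum w_l$ with probability at most $2C\delta$.
\end{enumerate}

\noindent{\it Step 1: Diagonal entries of $P$.} Let $\Sigma=(A-b_jb_j^T)^{-1}$, which is independent of $z_j$, and let $\alpha=b_j^T\Sigma b_j$. The Sherman--Morrison formula gives $P_{jj}=\alpha/(1+\alpha)$ and $\tau=\Tr\Sigma-\norm{\Sigma b_j}^2/(1+\alpha)$. Since $\norm{\Sigma b_j}^2\le\alpha\Tr\Sigma$, we have $\Tr\Sigma/(1+\alpha)\le\tau\le\Tr\Sigma$. Therefore
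\[
\frac{P_{jj}}{\lambda_j\tau}\le\frac{z_j^T\Sigma z_j}{\Tr\Sigma}\le\frac{P_{jj}}{Q_{jj}\lambda_j\tau}.
\]
Given $\Sigma$, the middle term has mean one. Using (A), and repeating the argument for $W^\perp$, we obtain
\begin{equation}\label{diag}
\EE\frac{P_{jj}}{\tau}\le\lambda_j,\qquad \lambda_j\tau\lesssim\frac{P_{jj}}{Q_{jj}},\qquad
\EE\frac{Q_{jj}}{\tau'}\le\frac1{\lambda_j},\qquad \frac{\tau'}{\lambda_j}\lesssim\frac{Q_{jj}}{P_{jj}}.
\end{equation}

\noindent{\it Step 2: The choice of $\Pi$.} We claim that for each $j$, either $1\lesssim P_{jj}$ or $1\lesssim Q_{jj}$. Let $J=\{l:\lambda_l\le\lambda_j\}$ and
\[
a=\sum_{l\in J}\frac{\lambda_l}{\lambda_j},\quad b=\sum_{l\notin J}\frac{\lambda_j}{\lambda_l},\quad
L=\sum_{l\in J}P_{ll},\quad U=\sum_{l\notin J}Q_{ll}.
\]
For $l\in J$, (\ref{diag}) gives
\[
\frac{\lambda_l}{\lambda_j}P_{jj}\lesssim\frac{\lambda_l}{\lambda_j}\min(1,\lambda_j\tau)\le\min(1,\lambda_l\tau)\lesssim P_{ll}.
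\]
It also gives $L\lesssim a\lambda_j\tau$. By (B) and the same reasoning for $W^\perp$,
\[
aP_{jj}\lesssim L\lesssim aP_{jj}/Q_{jj},\qquad bQ_{jj}\lesssim U\lesssim bQ_{jj}/P_{jj}.
\]
These four inequalities hold with a constant $K\ge1$ outside an event of probability at most $C\delta$. Let $\epsilon=1/(5K^2)$. Outside that event,
\[
P_{jj}\le\epsilon\ \Rightarrow\ L-U\le2K\epsilon a-\frac b{2K},\qquad
Q_{jj}\le\epsilon\ \Rightarrow\ L-U\ge\frac a{2K}-2K\epsilon b .
\]
But $L-U=r-|J^c|$ is not random, and since $a\ge1$ it cannot satisfy both bounds. So one of the events $P_{jj}\le\epsilon$, $Q_{jj}\le\epsilon$ has probability at most $C\delta$, as claimed.

Choose a set $T$ of indices with $1\lesssim P_{jj}$ for $j\in T$ and $1\lesssim Q_{jj}$ for $j\notin T$. Put $d_j=\tau'/\lambda_j$ for $j\in T$ and $d_j=\lambda_j\tau$ for $j\notin T$. By (\ref{diag}),
\begin{equation}\label{dD}
d_j\lesssim D_j .
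\end{equation}
Let $x_T$ agree with $x$ on $T$ and vanish elsewhere, and set $\Pi=\spann\{x,y,x_T,y_T\}$. Define vectors $X,Y$ by $X_j=\sqrt{d_j}\,x_j$ and $Y_j=\sqrt{d_j}\,y_j$. We have
\[
\norm{Px-x_T}^2=\norm{P(x-x_T)}^2+\norm{Qx_T}^2.
\]
By sign symmetry $\EE(P_{ij}/\tau)=0$ for $i\ne j$, so $\EE(\norm{P(x-x_T)}^2/\tau)\le\sum_{j\notin T}\lambda_jx_j^2$. The second term is treated in the same way with $\tau'$. Hence $\norm{Px-x_T}\lesssim\norm X$, and
\begin{equation}\label{eXY}
e(W)\lesssim\norm X\norm Y .
\end{equation}

\noindent{\it Step 3: Off-diagonal entries of $P$.} For $i\ne j$, now let $\Sigma=(A-b_ib_i^T-b_jb_j^T)^{-1}$, and let $\Gamma$ be the $2\times2$ Gram matrix of $b_i,b_j$ with respect to $\Sigma$. By the Woodbury formula, the principal submatrix of $Q$ on $\{i,j\}$ is $(I+\Gamma)^{-1}$. Solving for $\Gamma$ gives
\[
\frac{\Gamma_{12}^2}{\Gamma_{11}\Gamma_{22}}
=\frac{P_{ij}^2}{(Q_{jj}P_{ii}+P_{ij}^2)(Q_{ii}P_{jj}+P_{ij}^2)}\le\frac{P_{ij}^2}{D_iD_j}.
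\]
On the other hand, conditioning on $\Sigma$ and using (A) and Markov's inequality,
\[
\frac1r\le\frac{\Tr\Sigma^2}{(\Tr\Sigma)^2}\lesssim\frac{(z_i^T\Sigma z_j)^2}{(z_i^T\Sigma z_i)(z_j^T\Sigma z_j)}=\frac{\Gamma_{12}^2}{\Gamma_{11}\Gamma_{22}}.
\]
With (\ref{dD}) this shows $d_id_j\lesssim rP_{ij}^2$. Put $H_{ij}=x_iy_j+x_jy_i$ and $V=\sum_{i<j}H_{ij}^2P_{ij}^2$. Each $d_id_j$ is a deterministic multiple of $\tau^2$, $\tau\tau'$ or $\tau'^2$. Applying (B) to these three groups of pairs,
\begin{equation}\label{off}
\sum_{i<j}H_{ij}^2d_id_j\lesssim rV .
\end{equation}

\noindent{\it Step 4: A bound for $\norm X\norm Y$.} Put $h_j=x_jy_j$. The matrix $XY^T+YX^T$ has rank at most two, and its squared Hilbert--Schmidt norm is at least $2\norm X^2\norm Y^2$. Its diagonal entries are $2d_jh_j$. Their order by absolute value is deterministic within $T$ and within $T^c$. So the two largest occur in a deterministic set $S$ of at most four indices.

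Apply the Eckart--Young theorem to the diagonal part of this matrix. It shows that the sum of squares of the diagonal entries outside $S$ is at most the sum of squares of the off-diagonal entries. Thus by (\ref{dD}) and (\ref{off}),
\[
\norm X\norm Y\lesssim\sqrt{rV}+\sum_{j\in S}D_j|h_j|.
\]
Let $m_j=D_jh_j-\sum_{l\ne j}P_{jl}^2h_l$. Since $4h_jh_l\le H_{jl}^2$, we have $D_jh_j^2\le h_jm_j+V$. Multiplying by $D_j\le1$ and solving the quadratic inequality gives $D_j|h_j|\le|m_j|+\sqrt V$. Therefore
\begin{equation}\label{XYR}
\norm X\norm Y\lesssim R:=\sqrt{rV}+\sum_{j\in S}|m_j| .
\end{equation}

\noindent{\it Step 5: Derivatives of $F$.} The derivative of $F$ under scaling of the $j$th row of $B$ is
\[
F_j:=\inner{z_j}{\nabla_{z_j}F}=(Px)_j(Qy)_j+(Qx)_j(Py)_j .
\]
Condition on the other rows. We have $F\det A=\det(B^T(I+yx^T)B)-\det A$. So by the Cauchy--Binet formula, $\det A$ and $(F-c)\det A$ are polynomials of degree at most two in $z_j$. Any such polynomial $\varphi$ satisfies $\EE\norm{\nabla\varphi}^2\le2\EE\varphi^2$, by its Hermite expansion. Hence $\norm{\nabla\varphi}\lesssim|\varphi|$ by (A). The quotient rule now gives $\norm{\nabla_{z_j}F}\lesssim|F-c|$, and so
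\begin{equation}\label{der}
|F_j|\lesssim\sqrt r\,|F-c| .
\end{equation}

\noindent{\it Step 6: Random signs.} Replace each $P_{ij}$ by $\varepsilon_i\varepsilon_jP_{ij}$, where the $\varepsilon_i$ are independent random signs. This changes neither the distribution of $P$ nor the value of $R$. Given the original $P$, the quantities $\sqrt r(F-c)$ and $F_j$, $j\in S$, become polynomials of degree at most two in the signs. The first has variance $rV$, and $F_j$ has mean $2m_j$. So one of these at most five polynomials, say $\varphi$, has $(\EE\varphi^2)^{1/2}\ge R/5$.

Bonami's inequality gives $\EE\varphi^4\le81(\EE\varphi^2)^2$; see \cite[Chapter 9]{O}. By the Paley--Zygmund inequality, $|\varphi|\ge R/10$ with probability at least $1/144$. Thus with probability at least $1/144$,
\[
R\le10\Big(\sqrt r\,|F-c|+\sum_{j\in S}|F_j|\Big).
\]
Now fix $\delta$ so that (\ref{eXY}), (\ref{XYR}) and (\ref{der}) for $j\in S$ all hold outside an event of probability $1/288$. With probability at least $p=1/288$ we then have both $e(W)\le K\norm X\norm Y$ and $0<\norm X\norm Y\le K\sqrt r\,|F-c|$, for an absolute $K\ge1$. Take $K_0=2K^2$.
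\end{proof}

Next we lower the rank of $G$ by sampling, following Maurey's empirical method \cite{P}. Regard $G$ as a bilinear form and write $G=G_0+G_1$, where $G_0(w,w')=G(P_\Pi w,P_\Pi w')$. The vectors $u=P_Wx$ and $v=P_Wy$ are the elements of $W$ determined by
\begin{equation}\label{uv}
(G_0+G_1)(u,w)=G_0(x,w),\quad (G_0+G_1)(v,w)=G_0(y,w)\qquad(w\in W),
\end{equation}
and we have
\begin{equation}\label{Fe}
F(W)=G_0(u,y),\qquad e(W)^2=G_1(u,u)\,G_1(v,v).
\end{equation}
Let $g_1,\dots,g_{m+r}$ be independent centered Gaussian linear functionals with covariance $G_1$, and put $\tilde G_1=\frac1m\sum_i g_i\otimes g_i$. Define $\tilde u,\tilde v,\tilde F$ and $\tilde e\ge0$ by (\ref{uv}) and (\ref{Fe}) with $\tilde G_1$ in place of $G_1$.

\begin{lemma}\label{sample}
Let $\dim\Pi\le4$ and $0<\epsilon\le1/10$, and fix $W\in\Gr(r,M)$. With probability at least $1-C/(m\epsilon^2)$, where $C$ is absolute, $G_0+\tilde G_1$ is positive definite on $W$ and
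\begin{equation}\label{good}
|\tilde F(W)-F(W)|\le2\epsilon\, e(W),\qquad \tfrac12e(W)\le\tilde e(W)\le2e(W).
\end{equation}
\end{lemma}

\begin{proof}
Using $G$-orthogonal complements, write $W=W^0\oplus W^1$ with $W^0=W\cap\Pi^\perp$. Then $d=\dim W^1\le4$ and $u,v\in W^1$. The kernel of $G_0$ on $W$ is $W^0$, where $\tilde G_1$ is almost surely positive definite. So $G_0+\tilde G_1$ is almost surely positive definite on $W$.

Let $S$ be the symmetric form on $W^1$ with $S(w,w)=\min_{w'\in W^0}\tilde G_1(w+w',w+w')$. The spaces $W^0$ and $W^1$ are $G_1$-orthogonal, so the restrictions of the $g_i$ to them are independent. Taking the minimum projects the vector $(g_i(w))_i\in\RR^{m+r}$ off an independent subspace of dimension $r-d$. Hence $S$ is distributed as $\frac1m\sum_{i=1}^{m+d}g_i\otimes g_i$ on $W^1$. Put $\Delta=S-G_1$ and $|w|^2=G_1(w,w)$. Since $d\le4$, Chebyshev's inequality shows that with probability at least $1-C/(m\epsilon^2)$,
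\[
|\Delta(w,w')|\le\epsilon|w||w'|\qquad(w,w'\in W^1).
\]

Assume this holds, and let $u',v'$ be the components of $\tilde u,\tilde v$ in $W^1$. By (\ref{uv}), $\tilde u$ is $\tilde G_1$-orthogonal to $W^0$. Therefore $\tilde G_1(\tilde u,\tilde u)=S(u',u')$, and $(G_0+S)(u',w)=G_0(x,w)$ for $w\in W^1$. Subtracting the latter from (\ref{uv}),
\[
G(u-u',w)=\Delta(u',w)\qquad(w\in W^1).
\]
Taking $w=u-u'$ gives $|u-u'|\le\epsilon|u'|$, and likewise $|v-v'|\le\epsilon|v'|$. So $\tilde e$ lies between $\frac{1-\epsilon}{(1+\epsilon)^2}e$ and $\frac{1+\epsilon}{(1-\epsilon)^2}e$. Taking $w=v$ gives
\[
|F-\tilde F|=|G(u-u',v)|\le\epsilon|u'||v|\le2\epsilon e.\qedhere
\]
\end{proof}

We combine the two lemmas with a uniform law of large numbers. This use of sampling is modeled on the margin bounds of \cite{SFBL}.

\begin{theorem}\label{random}
There is an absolute constant $C$ such that if $N\ge C\,r(M-r)\log k$, then $N$ independent random $r$-dimensional subspaces of $\RR^M$ are universal with probability at least $1-e^{-N/C}$.
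\end{theorem}

\begin{proof}
We prove the stronger statement that, with this probability, there are no $G$, nonzero $x,y$ and $c\in\RR$ such that
\begin{equation}\label{const}
\inner{P_{W_n}x}{y}_G=c\qquad\text{for all }n.
\end{equation}
The map $x\mapsto Gx$ is an isometry from $(\RR^M,G)$ to $(\RR^M,G^{-1})$. It takes the $G$-orthogonal complement of $W$ to the standard one. So (\ref{const}) is solvable for $\{W_n\}$ if and only if it is solvable for $\{W_n^\perp\}$, and we may assume $r=k\le M/2$.

Let $\epsilon=1/(10K_0\sqrt r)$. Choose $m=O(r)$ so that the exceptional probability in Lemma \ref{sample} is at most $p/4$. Let $\mathcal C$ be the class of all sets
\[
\Omega=\{W:\ G_0+\tilde G_1\text{ is positive definite on }W,\ \ |\tilde F(W)-c|\le4\epsilon\,\tilde e(W)\}.
\]
Here $x,y,c$ are arbitrary, $G_0$ and $\tilde G_1$ are arbitrary sums of $4$ and $m+r$ squares of linear functionals, and $\tilde F,\tilde e$ are defined by (\ref{uv}) and (\ref{Fe}).

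The class $\mathcal C$ has $\nu=O(rM)$ real parameters. After squaring and clearing denominators, the membership of a given $W$ in $\Omega$ is decided by two polynomial inequalities of degree $D=O(r)$ in the parameters. By \cite{GJ}, such a class has Vapnik--Chervonenkis dimension at most $2\nu\log_2(16eD)=O(rM\log r)$. Let $\mu$ be the invariant probability measure on $\Gr(r,M)$, and let $\mu_N$ be the empirical measure of $W_1,\dots,W_N$. If $C$ is large enough, the Vapnik--Chervonenkis inequality \cite{VC} shows that with probability at least $1-e^{-N/C}$,
\begin{equation}\label{vc}
|\mu_N(\Omega)-\mu(\Omega)|<p/2\qquad\text{for all }\Omega\in\mathcal C .
\end{equation}

Fix subspaces satisfying (\ref{vc}), and suppose (\ref{const}) holds. Take $\Pi$ from Lemma \ref{anti} and draw $\tilde G_1$ at random. Let $\mathcal B$ be the set of $W$ for which the conclusion of Lemma \ref{sample} fails. The expectation of $\mu(\mathcal B)+\mu_N(\mathcal B)$ is at most $p/2$. Fix a $\tilde G_1$ for which this sum is at most $p/2$, and let $\Omega\in\mathcal C$ be the corresponding set.

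If $W_n\notin\mathcal B$, then (\ref{good}) and (\ref{const}) give $W_n\in\Omega$. Thus $\mu_N(\Omega)\ge1-\mu_N(\mathcal B)$. If $W\in\Omega\setminus\mathcal B$, then (\ref{good}) gives $|F(W)-c|\le10\epsilon\, e(W)$, that is, $K_0\sqrt r\,|F(W)-c|\le e(W)$. By Lemma \ref{anti}, $\mu(\Omega)\le1-p+\mu(\mathcal B)$. Hence $\mu_N(\Omega)-\mu(\Omega)\ge p/2$, contradicting (\ref{vc}).
\end{proof}

\section{Open problems}\label{sec:open}

We have determined the least size of a universal family up to a constant factor, but not exactly.

\begin{problem}
Is there a universal family of $(2+o(1))M$ subspaces of dimension $r$ for every $r$?
\end{problem}

Theorem \ref{construct} gives such a family when $k=o(M)$ or $M-2k=o(M)$. It is weakest near $k=M/5$. The construction also depends on all the subspaces having the same dimension, unlike the construction in \cite{CCPW}.

\begin{problem}
Is there a constant $C$ such that any list of $CM$ dimensions between $2$ and $M-2$ is realized by a universal family?
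\end{problem}

Finally, the number of random subspaces needed for high probability has the exact order $r(M-r)$ when $k$ is bounded, by Theorems \ref{lower} and \ref{random}. The same holds when $k$ is proportional to $M$, by Theorems \ref{lower} and \ref{generic}. In between, our bounds differ by at most a factor of order $\log k$.

\begin{problem}
Can the factor $\log k$ be removed from Theorem \ref{random}?
\end{problem}

\end{document}
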